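\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{On the Shape and Number of Strong Equilibrium Trees\\ in Network Creation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many different networks can be formed by strong equilibria of the network creation game with $n$ players and edge price $\alpha$, and what these networks look like.

We show that every tree formed by a strong equilibrium consists of a tree of depth at most two, together with at most two paths that start at its root and carry leaves. The paths have at most $\log_{\varphi^2}n+O(1)$ vertices in total, where $\varphi$ is the golden ratio.

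For $\alpha\ge n\log_{\varphi^2}n$, where all equilibria are known to be trees, we give matching constructions. In this range the largest diameter of a strong equilibrium is $\log_{\varphi^2}n+O(1)$. This answers a question of Janus and de Keijzer, whose examples have diameter four. In the same range, the number of non-isomorphic networks formed by strong equilibria is
\[
\exp\Big(\pi\sqrt{2n/3}+\frac{(\ln n)^2}{16\ln\varphi}+O(\log n)\Big).
\]
By contrast, for $\alpha\ge n^2$ the Nash equilibria form exponentially many non-isomorphic trees.
\end{abstract}

\section{Introduction}
Communication networks and social networks are built by many parties, each of which pays for its own links and looks after its own interests. A game-theoretic model of this process predicts that the resulting network is an equilibrium. How informative that prediction is depends on how many equilibria there are, and on how much they have in common.

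We consider the model of Fabrikant et al.\ \cite{fabrikant}. Each of $n$ players buys edges to other players at price $\alpha$ per edge, and also pays the sum of her distances to everybody else. We study its \emph{strong equilibria} \cite{aumann}, the outcomes in which no group has a joint change of strategies that benefits all of its members.

Janus and de Keijzer \cite{jk}, building on \cite{andelman}, characterized the strong equilibria for $\alpha<2$. They proved that all stars are strong equilibria for $\alpha\ge2$, and they found strong equilibrium trees of diameter four for $\alpha\ge2n$. These examples raise a question that seems not to have been considered: \emph{when edges are expensive, how many networks withstand all coalitions?} The examples might be rare exceptions, or they might be the first members of a class as varied as the Nash equilibria.

We show that the truth lies in between, and for large $\alpha$ we determine the number up to a polynomial factor. Roughly, a strong equilibrium tree is described by an integer partition and a short sequence that grows at least as fast as $1,3,8,21,\dots$, the Fibonacci numbers of even index.

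\subsection{Our Contributions}
Throughout, $\varphi=(1+\sqrt5)/2$ and $\lambda=\log_{\varphi^2}n\approx0.72\log_2n$. All implied constants are absolute.

Our first result holds for every $\alpha>0$. Root a strong equilibrium tree at a centroid. Then all but $\lambda+O(1)$ of its non-leaf vertices buy an edge to the root and have only leaves as children, as in the examples of \cite{jk}. The exceptional vertices lie on two paths from the root (Theorem~\ref{thm:shape}). Conversely, we give explicit inequalities under which a tree of this shape is a strong equilibrium (Theorem~\ref{thm:suff}).

We draw two consequences. First, for every $\alpha\ge2$ we determine the largest diameter of a strong equilibrium tree up to an additive $O(\log\log n)$, and for $\alpha\ge\lambda n$ up to an additive constant. Whether this diameter is unbounded was left open in \cite{jk}. Second, we count the equilibrium networks for $\alpha\ge3n$, with the sharpest estimate for $\alpha\ge\lambda n$. In the latter range almost all of them have logarithmic diameter. Table~\ref{tab} gives an overview.

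\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}
\hline
Quantity & Range & Value\\ \hline
Largest diameter of a tree & $\alpha\ge2$ & $\min\{2\alpha/n,\lambda\}+O(\log\log n)$\\
(Theorem~\ref{thm:diam}) & $\alpha\ge\lambda n$ & $\lambda+O(1)$\\ \hline
Logarithm of the number of networks & $\alpha\ge3n$ & $\pi\sqrt{2n/3}+O(\log^2n)$\\
(Theorem~\ref{thm:count}) & $\alpha\ge\lambda n$ & $\pi\sqrt{2n/3}+(\ln n)^2/(16\ln\varphi)+O(\log n)$\\ \hline
\end{tabular}
\caption{Our bounds for strong equilibria. Networks are counted up to isomorphism.}\label{tab}
\end{table}

Sections~\ref{sec:rel} and~\ref{sec:pre} cover earlier work and notation. Section~\ref{sec:str} contains the structural results. Sections~\ref{sec:diam} and~\ref{sec:count} apply them to the diameter and to counting, and Section~\ref{sec:disc} lists open questions.

\section{Related Literature}\label{sec:rel}
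Most work on the game concerns the price of anarchy of Nash equilibria, which a recent preprint shows to be unbounded \cite{notconstant}. For strong equilibria the corresponding ratio is at most $2$ \cite{andelman} and at least $3/2$ \cite{jk}. To our knowledge, \cite{jk} is the closest work to ours, and no strong equilibrium tree of diameter above four has been published. Two steps of our proof of Theorem~\ref{thm:suff} are adapted from it, as we indicate there.

Dippel and Vetta \cite[Theorem 1]{dv} proved that for $\alpha>2n$ every Nash equilibrium forms a tree. In that range our results therefore cover all strong equilibria. Bil\`o and Lenzner \cite{bl} analyzed Nash equilibrium trees by rooting them at a centroid, which is also our starting point. Ehsani et al.\ \cite{ehsani} studied the variant in which each player buys a prescribed number of edges. When these numbers sum to $n-1$, they showed that the largest diameter of a Nash equilibrium is $\Theta(\log n)$, using a doubling argument and complete binary trees. By Theorem~\ref{thm:shape}, large complete binary trees are not strong equilibria.

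Trees that resist coalitions are studied in \cite{friedrich} for the bilateral game, in which an edge needs the consent of both endpoints. The expected number of pairwise stable networks, in a different model, is computed in \cite{herings}.

\section{Preliminaries}\label{sec:pre}
There are $n\ge3$ players, and $\alpha>0$. A strategy of player $u$ is a set $s_u$ of other players, to whom she \emph{buys} edges. A profile $s$ forms the undirected graph $G(s)$ of all bought edges, with distance function $d$. The cost of $u$ is $\alpha|s_u|+c^d_u(s)$, where $c^d_u(s)=\sum_wd(u,w)$ is infinite if $G(s)$ is disconnected.

\begin{definition}
A joint change of strategies by a nonempty set $K$ of players is \emph{profitable} if it strictly lowers the cost of every member of $K$. A profile is a \emph{strong equilibrium} if no change is profitable, and a \emph{Nash equilibrium} if no change with $|K|=1$ is profitable.
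\end{definition}

We call $s$ a \emph{tree profile} if $G(s)$ is a tree in which no edge is bought twice. An equilibrium that forms a tree is a tree profile. The \emph{budget} of $u$ is $b_u=|s_u|$, and $u$ is \emph{active} if $b_u\ge1$. In a tree profile the budgets sum to $n-1$, and
\begin{equation}\label{eq:dist}
c^d_x(s)=n-1+\sum_{u\ne x\text{ active}}\big(b_u\,d(x,u)-\iota_x(u)\big).
\end{equation}
Here $\iota_x(u)=1$ if $u$ buys the first edge of her path to $x$, and $\iota_x(u)=0$ otherwise. To see this, match each edge with its endpoint farther from $x$. For an edge bought by $u$, this endpoint is at distance $d(x,u)+1$ from $x$, unless it is $u$ herself. We call the summand in (\ref{eq:dist}) the \emph{contribution} of $u$ to the cost of $x$.

\paragraph{Rooted trees.}
A \emph{centroid} of a tree is a vertex whose removal leaves components with at most $n/2$ vertices each. Given a root $r$, we write $T_v$ for the set of descendants of $v$, including $v$. Two vertices are \emph{comparable} if one is a descendant of the other.

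\begin{definition}
In a rooted tree profile, a \emph{satellite} is a player who buys an edge to the root. A \emph{relay} is a non-leaf vertex whose parent buys the edge to her. A \emph{tip} is a relay all of whose children are leaves. For a relay $v$, let $R(v)$ be the set of relays in $T_v$, and let
\[
\Delta(v)=\sum_{u\in R(v)}\big(b_u\,d(u,v)+1\big).
\]
\end{definition}

\paragraph{Two sequences.}
Let $f_0=1$ and $f_t=\sum_{j=1}^tjf_{t-j}$ for $t\ge1$. The generating function is $1+x/(1-3x+x^2)$, so $f_t$ is the Fibonacci number $F_{2t}$ for $t\ge1$. Hence
\begin{equation}\label{eq:fib}
\varphi^{2t-2}\le f_t\le\varphi^{2t}\qquad(t\ge0).
\end{equation}
We write $P(M)$ for the number of partitions of the integer $M$. Hardy and Ramanujan \cite{hr} proved that
\begin{equation}\label{eq:hr}
P(M)\sim\frac{\exp(\pi\sqrt{2M/3})}{4\sqrt3\,M}.
\end{equation}

\section{Structural Properties of Strong Equilibrium Trees}\label{sec:str}
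We first derive necessary conditions for a tree to be a strong equilibrium, and then sufficient ones.

\begin{theorem}\label{thm:shape}
Let $s$ be a strong equilibrium that forms a tree, rooted at a centroid $r$. Then there are at most two tips and at most $\lambda+O(1)$ relays. Let the \emph{core} consist of $r$ and the paths from $r$ to the tips. Every vertex outside the core is a leaf, or a satellite all of whose children are leaves.
\end{theorem}

Fix $s$ and $r$ as in the theorem. The deviations in its proof preserve all budgets, so only distance costs matter. We proceed as follows.
\begin{itemize}
\item We show that three tips and their parents can always improve together.
\item We define a deviation that flattens the subtree of a relay. It forces the budgets along each path to grow at rate $\varphi^2$.
\item We combine two such deviations to show that the budgets keep this growth rate when the two paths are merged into one sorted list.
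\end{itemize}
The first lemma uses only single players and is essentially \cite[Lemma 18]{bl}.

\begin{lemma}\label{lem:nash}
Every vertex other than $r$ buys the edges to all her children. If $v$ has depth $h\ge2$, then $|T_c|\le|T_v|/2$ for each child $c$ of $v$, and $|T_v|<2^{1-h}n$.
\end{lemma}
\begin{proof}
Suppose that $v$ buys the edge to her parent $p\ne r$. By redirecting it to the parent of $p$, she gets one step closer to $n-|T_p|\ge n/2$ vertices and one step farther from fewer than $n/2$. This is profitable, which proves the first claim.

So if $v$ has depth at least $2$, her parent buys the edge to her. Redirecting that edge to $c$ changes the parent's cost by $|T_v|-2|T_c|$, which must be nonnegative. The last claim follows by induction, since subtrees at depth $2$ have fewer than $n/2$ vertices.
\end{proof}

It follows that each child of a vertex other than $r$ is a relay or an inactive leaf. In particular, every relay has a tip among her descendants.

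\begin{lemma}\label{lem:tips}
There are at most two tips.
\end{lemma}
\begin{proof}
Suppose that $v_1,v_2,v_3$ are tips. Let $p_i$ be the parent of $v_i$ (the $p_i$ need not be distinct), and let $w_i$ be a child of $v_i$. For each $i$, let $v_i$ buy an edge to $p_i$ in place of $w_i$, and let $p_i$ buy an edge to $w_i$ in place of $v_i$. The only effect on the graph is that each leaf $w_i$ moves from $v_i$ to $p_i$. Thus $w_i$ gets one step farther from $v_i$ and one step closer to every other deviating player. Each $v_i$ gains $1$ and each $p_i$ gains $3$, a contradiction.
\end{proof}

Let $v$ be a relay with parent $p$, and let $j\ge1$. Let $y\ne r$ be the ancestor of $v$ at distance $j$, and let $q$ be the parent of $y$, so that $d(p,q)=j$. The \emph{$j$-lift of $v$} is the following deviation of $R(v)\cup\{p\}$.
\begin{itemize}
\item The edge $pv$ and all edges bought by $R(v)$ are dropped.
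\item Player $v$ buys an edge to $q$, and every other member of $R(v)$ buys an edge to $p$.
\item The former leaves of $T_v$ are shared out: $p$ buys an edge to one of them, and each $u\in R(v)$ buys edges to $b_u-1$ of them.
\end{itemize}
Since $|T_v|=1+\sum_{u\in R(v)}b_u$, the last step uses each leaf exactly once. The result is a tree profile with the same budgets. The next lemma says that, away from the root, $p$ is the only participant who may object to a lift.

\begin{lemma}\label{lem:lift}
The $j$-lift of $v$ lowers the cost of $p$ by $\Delta(v)-jb_v$, which may be negative. It lowers the cost of every player outside $T_y$ by $\Delta(v)+jb_v$. If $y$ has depth at least $3$, it strictly lowers the cost of every member of $R(v)$.
\end{lemma}
\begin{proof}
Let $w\notin T_v$ and $\rho=d(w,p)$. Only the distances from $w$ to $T_v$ change. Before the lift they sum to
\[
\rho+1+\sum_{u\in R(v)}b_u\big(\rho+d(u,v)+2\big),
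\]
and afterwards they sum to
\[
\rho+1+\big(b_v(d(w,q)+2)-1\big)+\sum_{u\in R(v)\setminus\{v\}}\big(b_u(\rho+2)-1\big).
\]
The decrease is $\Delta(v)+b_v(d(w,p)-d(w,q))$, which gives the first two claims.

Now let $y$ have depth at least $3$. Lemma~\ref{lem:nash} gives $|T_y|<n/4$ and $|T_v|\le2^{-j}|T_y|$. After the lift, each member of $R(v)$ is within distance $j+3$ of every vertex of $T_v$, so each of these distances grows by at most $j+2\le3j$.

Player $v$ gets $j$ steps closer to every vertex outside $T_y$, and at most $j$ steps farther from every vertex of $T_y\setminus T_v$. She gains at least $j(n-4|T_y|)>0$. Any other member of $R(v)$ gets closer to every vertex outside $T_v$, and so gains at least $n-(j+3)|T_v|\ge n-2|T_y|>0$.
\end{proof}

\begin{lemma}\label{lem:ineq}
\emph{(i)} Every relay $v$ of depth at least $4$ satisfies $b_v\ge\Delta(v)$.

\emph{(ii)} Let $v,v'$ be relays with ancestors $y,y'$ at distances $j,j'\ge1$ respectively. If $y$ and $y'$ are incomparable and have depth at least $3$, then
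\[
|jb_v-j'b_{v'}|\ge\Delta(v)+\Delta(v').
\]
\end{lemma}
\begin{proof}
If (i) fails, the $1$-lift of $v$ is profitable.

For (ii), perform the $j$-lift of $v$ and the $j'$-lift of $v'$. They involve disjoint sets of players and can be made in either order. The lift of $v$ leaves $T_{y'}$ intact and keeps its own participants outside $T_{y'}$. The first computation in Lemma~\ref{lem:lift} does not use the equilibrium property, so the lift of $v'$ then gives each of these participants a further gain of $\Delta(v')+j'b_{v'}$. The same holds with the roles exchanged. So all members of $R(v)\cup R(v')$ gain, and the two parents gain $\Delta(v)+\Delta(v')\pm(jb_v-j'b_{v'})$. These two numbers cannot both be positive.
\end{proof}

If there are two tips, let $g$ be their lowest common ancestor, and otherwise let $g=r$. Call a relay \emph{deep} if her distances to $r$ and to $g$ are both at least $1300$. (We do not optimize constants.) The relays lie on two paths, so all but $O(1)$ of them are deep. We next show that passing from one path to the other forces a large jump in the budgets.

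\begin{lemma}\label{lem:jump}
Let $v,v'$ be incomparable deep relays, and let $u$ be a relay that is a proper descendant of one of them. If $b_u\le b_{v'}\le b_v$, then $b_v\ge36b_u$.
\end{lemma}
\begin{proof}
We may assume that $b_v<36b_{v'}$. By Dirichlet's approximation theorem there are integers $1\le j\le36$ and $j'$ with $|jb_v/b_{v'}-j'|<1/36$. Then $1\le j'\le1296$. The lowest common ancestor of $v$ and $v'$ is $g$, and both are deep, so Lemma~\ref{lem:ineq}(ii) applies. Hence
\[
b_u\le\Delta(v)+\Delta(v')\le|jb_v-j'b_{v'}|<b_{v'}/36\le b_v/36.\qedhere
\]
\end{proof}

List the deep relays as $x_1,\dots,x_m$ in order of nondecreasing budget. Put $\beta_i=b_{x_i}$ and $\beta_0=\beta_{-1}=0$. Call an index $i$ a \emph{start} if $i=1$ or if $x_{i-1}$ and $x_i$ are incomparable. Let $a(i)$ be the largest start not exceeding $i$. Define the linear forms
\[
\ell_i(\beta)=\begin{cases}\frac12\beta_{i-1}+18\beta_{i-2}&\text{if $i$ is a start,}\\[2pt]
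\sum_{t=1}^{i-a(i)}t\,\beta_{i-t}&\text{otherwise,}\end{cases}
\]
and the \emph{slacks} $e_i=\beta_i-\lceil\ell_i(\beta)\rceil$. The starts and the slacks together determine $\beta$.

\begin{lemma}\label{lem:growth}
The slacks are nonnegative integers, and $\beta_m\ge\frac1{14}\sum_{i=1}^m\varphi^{2(m-i)}e_i$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:ineq}(i), a deep relay has a larger budget than every relay below her. So of two comparable relays in the list, the later one is the ancestor. If $i$ is not a start, then for $1\le t\le i-a(i)$ the relay $x_{i-t}$ is a descendant of $x_i$ at distance at least $t$. Thus $\beta_i\ge\Delta(x_i)\ge\ell_i(\beta)$.

Let $i\ge3$ be a start. By Lemma~\ref{lem:tips}, two of any three relays are comparable, so $x_{i-2}$ is a descendant of $x_{i-1}$ or of $x_i$. Lemma~\ref{lem:jump} gives $\beta_i\ge36\beta_{i-2}$, and this is trivial for $i\le2$. Averaging with $\beta_i\ge\beta_{i-1}$ gives $\beta_i\ge\ell_i(\beta)$ for every start. Hence all slacks are nonnegative.

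For each $i$, define a sequence $c^i$ by $c^i_l=0$ for $l<i$, $c^i_i=1$, and $c^i_l=\ell_l(c^i)$ for $l>i$. We have $\beta_l\ge e_l+\ell_l(\beta)$, and the forms have nonnegative coefficients, so induction gives $\beta_l\ge\sum_ic^i_le_i$. As $2\varphi^4<14$, it suffices to prove
\[
c^i_l\ge\tfrac12\varphi^{2(l-i)-4}\qquad(l\ge i).
\]
We use induction on $l$. Let $a=\max\{i,a(l)\}$. No index in $(a,l]$ is a start, so the recurrence for $f$ and (\ref{eq:fib}) give $c^i_l\ge f_{l-a}c^i_a\ge\varphi^{2(l-a)-2}c^i_a$. It remains to check that $c^i_a\ge\frac12\varphi^{2(a-i)-2}$. If $a=i$ then $c^i_a=1$, and if $a=i+1$ then $c^i_a=\frac12$. If $a\ge i+2$, then $c^i_a\ge18c^i_{a-2}\ge\varphi^6c^i_{a-2}$, and the induction hypothesis applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
Lemma~\ref{lem:tips} bounds the number of tips. If $m\ge1$, then $e_1=\beta_1\ge1$, and Lemma~\ref{lem:growth} gives $n>\beta_m\ge\varphi^{2m-2}/14$. So $m\le\lambda+4$, and there are at most $\lambda+O(1)$ relays. All relays and their ancestors lie in the core. A non-leaf vertex outside the core is therefore a satellite with no relay among her children.
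\end{proof}

We now turn to sufficient conditions. With both tails empty, the following family includes the diameter-four profiles of \cite{jk}.

\begin{example}\label{ex}
The active players are a root $r$, a set $Z$ of satellites, and two \emph{tails} $A=(v_1,\dots,v_k)$ and $B=(u_1,\dots,u_{k'})$. Any of $Z,A,B$ may be empty. Put $v_0=u_0=r$. Every satellite buys an edge to $r$. The edge $v_{i-1}v_i$ is bought by $v_{i-1}$, and the edge $u_{i-1}u_i$ by $u_{i-1}$. Each active player spends the rest of her budget on edges to inactive leaves of her own. We write
\[
\Lambda(A)=\sum_{i=1}^k(ib_{v_i}+1),\qquad\Lambda(B)=\sum_{i=1}^{k'}(ib_{u_i}+1),\qquad b_Z=\max_{z\in Z}b_z,
\]
with $b_Z=0$ if $Z$ is empty.
\end{example}

\begin{theorem}\label{thm:suff}
Let $s$ be as in Example~\ref{ex}, let $h$ be the largest depth of a vertex, and let $\alpha\ge(h+1)n$. Then $s$ is a strong equilibrium provided that
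\begin{itemize}
\item[(a)] $b_r\ge b_Z+\Lambda(A)+\Lambda(B)+1$,
\item[(b)] $b_{v_i}\ge\Delta(v_i)+k\Lambda(B)$ for $1\le i\le k$, and
\item[(c)] $b_{u_i}\ge\Delta(u_i)+k$ for $1\le i\le k'$.
\end{itemize}
\end{theorem}

For instance, a root of budget $21$ and one tail with budgets $8,3,1$ give a strong equilibrium of diameter five on $34$ players, for all $\alpha\ge170$.

The proof shows that a profitable deviation must keep every edge between active players, and then that changing who pays for these edges does not help. Steps 1 and 2 adapt arguments of \cite{jk}.

\begin{proof}
Suppose that a coalition $K$ has a profitable deviation to $s'$. We may assume that $K$ is exactly the set of players whose strategies change.

\emph{Step 1: budgets are preserved.} By (\ref{eq:dist}) and (a), $c^d_r(s)\le n-1+\sum_{z\in Z}b_z+b_r\le2(n-1)$. Hence $c^d_x(s)\le hn+2(n-1)$ for every $x$. Since $c^d_x(s')\ge n-1$, nobody saves as much as $\alpha$ in distance cost, so nobody buys more edges than before. As $G(s')$ is connected, $s'$ is a tree profile with the same budgets as $s$. In particular, all members of $K$ are active, and we can compare costs by (\ref{eq:dist}).

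\emph{Step 2: all satellites remain adjacent to $r$.} Otherwise, take $z\in Z$ farthest from $r$ in $G(s')$. Then $z\in K$. Consider the contributions to her cost.
\begin{itemize}
\item The contribution of $r$ rises from $b_r$ to at least $2b_r-1$.
\item Another player $z'\in Z$ contributed $2b_{z'}-1$. This can fall only if $z'$ is now adjacent to $z$, and then by at most $b_Z$. By the choice of $z$, such a $z'$ must be the parent of $z$ in $G(s')$, so there is at most one.
\item The $i$th player of a tail, with budget $b$, contributed $(i+1)b$ and now contributes at least $b-1$. The total fall is at most $\Lambda(A)+\Lambda(B)$.
\end{itemize}
By (a), player $z$ does not gain, a contradiction.

\emph{Step 3: all edges $v_{i-1}v_i$ remain.} Otherwise, take the least $i$ for which this edge is missing from $G(s')$, and let $x=v_{i-1}\in K$. The satellites and $v_0,\dots,v_{i-2}$ are at unchanged distances from $x$. Each of them had $\iota_x=1$ under $s$, so their contributions do not fall. The contribution of $v_i$ rises by at least $b_{v_i}-1$, and that of $v_{i+t}$ falls by at most $tb_{v_{i+t}}+1$ for $t\ge1$. Together, the contributions of $v_i,\dots,v_k$ rise by at least $b_{v_i}-\Delta(v_i)$. The contribution of $u_l$ falls by at most $(i+l-2)b_{u_l}+1\le k(lb_{u_l}+1)$, for a total of at most $k\Lambda(B)$. By (b), player $x$ does not gain.

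\emph{Step 4: all edges $u_{i-1}u_i$ remain.} Argue as in Step 3 with $x=u_{i-1}$. This time the distances from $x$ to $A$ are known to be unchanged, so the contributions of $A$ fall by at most $k$ in total. By (c), player $x$ does not gain.

\emph{Step 5: changes of buyer do not help.} The active players now span the same subtree as before, so only the terms $\iota$ in (\ref{eq:dist}) can change. Let $\sigma_A$, $\sigma_B$ and $\sigma_Z$ count the edges of the forms $v_{i-1}v_i$, $u_{i-1}u_i$ and $zr$, respectively, whose buyer has changed.

Suppose that $\sigma_A\ge\sigma_B$ and $\sigma_A>0$. The lower endpoint of the lowest such edge of $A$ belongs to $K$, and her cost changes by $\sigma_A-\sigma_B+\sigma_Z\ge0$. The case $\sigma_B>\sigma_A$ is symmetric. If $\sigma_A=\sigma_B=0<\sigma_Z$, then $r\in K$ and her cost rises by $\sigma_Z$. If all three numbers vanish, no active player's cost changes. Each case is a contradiction.
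\end{proof}

For a single tail under a heavy root, the inequalities are exact.

\begin{corollary}\label{cor:iff}
In Example~\ref{ex}, let $B$ be empty, $|T_{v_1}|<n/4$ and $\alpha\ge(k+2)n$, and assume (a). Then $s$ is a strong equilibrium if and only if $b_{v_i}\ge\Delta(v_i)$ for all $1\le i\le k$.
\end{corollary}
\begin{proof}
Sufficiency is Theorem~\ref{thm:suff}. Suppose that $b_{v_i}<\Delta(v_i)$. Then $i<k$, since $\Delta(v_k)=1$. Let $v_{i-1}$ redirect her edge to $v_i$ to a leaf $w$ of $v_k$. Let $v_k$ redirect her edge to $w$ to $v_{i-1}$. For $i<l<k$, let $v_l$ redirect her edge to $v_{l+1}$ to $v_{i-1}$.

By (\ref{eq:dist}), player $v_{i-1}$ gains $\Delta(v_i)-b_{v_i}>0$. Every other deviating player gets closer to all vertices outside $T_{v_i}$, and ends within distance $4$ of all vertices of $T_{v_i}$. She gains at least $n-4|T_{v_i}|>0$.
\end{proof}

We will choose the budgets of a tail from the bottom up, by setting $b_{v_i}=\Delta(v_i)+\varepsilon_i$ for given integers $\varepsilon_i\ge0$. With the convention $b_{v_{k+1}}=1$, this reads $b_{v_i}=\varepsilon_i+\sum_{t=1}^{k+1-i}tb_{v_{i+t}}$. Likewise $\Lambda(A)+1=\sum_{t=1}^{k+1}tb_{v_t}$. By linearity and the recurrence for $f$,
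\begin{equation}\label{eq:Lambda}
\Lambda(A)+1=f_{k+1}+\sum_{i=1}^kf_i\varepsilon_i.
\end{equation}
Note also that the budgets of $A$ sum to at most $\Lambda(A)$. The same holds for $B$.

\section{Bounds on the Diameter}\label{sec:diam}
For $\alpha\ge2$, let $\delta(n,\alpha)$ be the largest diameter of a tree formed by a strong equilibrium. Stars are strong equilibria in this range \cite{andelman,jk}, so $\delta(n,\alpha)\ge2$.

\begin{theorem}\label{thm:diam}
For $\alpha\ge2$,
\[
\min\{2\alpha/n-4,\ \lambda-O(\log\log n)\}\le\delta(n,\alpha)\le\min\{2\alpha/n+8,\ \lambda+O(1)\}.
\]
If moreover $\alpha\ge\lambda n$, then $\lfloor\lambda\rfloor\le\delta(n,\alpha)\le\lambda+O(1)$.
\end{theorem}
\begin{proof}
Root the tree at a centroid $r$. The inner vertices of any path are relays, except possibly for $r$ and two satellites. So Theorem~\ref{thm:shape} gives $\delta\le\lambda+O(1)$.

The other upper bound is a standard estimate for Nash equilibria (compare \cite{bl}). Let $r=y_0,y_1,\dots,y_h$ be a path with $h\ge2$, and let $y_h$ buy an additional edge to $r$. She gets at least $h-1-2i$ steps closer to any vertex that lies in exactly $i$ of the sets $T_{y_1},\dots,T_{y_h}$. By Lemma~\ref{lem:nash}, the sizes of these sets sum to at most $3n/2$. Hence $\alpha\ge(h-4)n$, and $\delta\le2\alpha/n+8$.

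For the lower bounds we use Example~\ref{ex} without satellites, and give $r$ all the budget not used by the tails. Then (a) holds whenever $n\ge2(\Lambda(A)+\Lambda(B)+1)$. If the value of $k$ chosen below is not positive, a star already attains the claimed bound.

For $\alpha\ge\lambda n$, take one tail of length $k=\lfloor\lambda\rfloor-2$ with $b_{v_i}=\Delta(v_i)$. By (\ref{eq:fib}) and (\ref{eq:Lambda}), $2(\Lambda(A)+1)=2f_{k+1}\le\varphi^{2k+4}\le n$. The largest depth is $k+1$, so Theorem~\ref{thm:suff} applies. The root has a leaf child, so the diameter is $k+2=\lfloor\lambda\rfloor$.

For general $\alpha$, take two tails of length $k$, with equality in (b) and (c). By (\ref{eq:Lambda}), $\Lambda(B)=O(k\varphi^{2k})$ and $\Lambda(A)=O(k^2\varphi^{4k})$. So there is a constant $C$ such that Theorem~\ref{thm:suff} applies whenever $2k\le\lambda-C\log\log n$ and $k\le\alpha/n-2$. The diameter is $2k+2$, and the largest such $k$ gives the bound.
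\end{proof}

\section{The Number of Strong Equilibria}\label{sec:count}
Let $N(n,\alpha)$ be the number of isomorphism classes of trees formed by strong equilibria. For $\alpha>2n$ this counts all networks formed by strong equilibria, by \cite{dv}.

\begin{theorem}\label{thm:count}
For every $\alpha>0$,
\[
\ln N(n,\alpha)\le\pi\sqrt{2n/3}+\frac{(\ln n)^2}{16\ln\varphi}+O(\log n).
\]
For $\alpha\ge\lambda n$, equality holds up to the $O(\log n)$ term. For $\alpha\ge3n$, we have $\ln N(n,\alpha)\ge\pi\sqrt{2n/3}-O(\log n)$.
\end{theorem}

Intuitively, the first term counts the ways to divide the players among the satellites. Setting about $\sqrt n$ players aside changes this number only by a constant factor, and the second term counts the tails that can be built from them. A squared logarithm arises in the same way in Mahler's count of partitions into powers of a fixed integer \cite{mahler}.

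\begin{proof}
Let $Q=\prod_{t\ge0}\max\{1,\sqrt n\,\varphi^{-2t}\}$. Then
\[
\ln Q=\sum_{t=0}^{\lfloor\lambda/2\rfloor}\Big(\frac{\ln n}2-2t\ln\varphi\Big)=\frac{(\ln n)^2}{16\ln\varphi}+O(\log n).
\]

\emph{Upper bound.} By Theorem~\ref{thm:shape}, a strong equilibrium tree is determined up to isomorphism by the following data.
\begin{enumerate}
\item The shape of the core, which of its vertices are satellites, and the budgets of the $O(1)$ core vertices that are not deep relays. The shape is given by three path lengths, so there are $n^{O(1)}$ choices.
\item The order $x_1,\dots,x_m$ of the deep relays, which determines the starts. The order along each of the two paths is forced, so there are at most $2^m=n^{O(1)}$ choices.
\item The slacks $e_1,\dots,e_m$.
\item The multiset of budgets of the satellites outside the core.
\end{enumerate}
The last item is a partition of an integer $M\le n-\beta_m$, and $M$ is determined by the first three items. We have $\sqrt M\le\sqrt n-\beta_m/(2\sqrt n)$ and $\pi/\sqrt6>1$. So by (\ref{eq:hr}),
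\[
P(M)=O\Big(\exp\big(\pi\sqrt{2n/3}-\beta_m/\sqrt n\big)\Big).
\]
Fix the first two items and sum over the slacks. Lemma~\ref{lem:growth} and the inequality $\sum_{j\ge0}\exp(-jx)\le1+1/x$ for $x>0$ give
\[
\sum_{e_1,\dots,e_m}\exp(-\beta_m/\sqrt n)\le\prod_{t=0}^{m-1}\big(1+14\sqrt n\,\varphi^{-2t}\big)\le15^mQ.
\]
Since $m\le\lambda+4$, we obtain $N(n,\alpha)\le n^{O(1)}Q\exp(\pi\sqrt{2n/3})$.

\emph{Lower bounds.} Let $n$ be large and $\alpha\ge\lambda n$. We use Example~\ref{ex} with one tail, of length $k=\lfloor\lambda/2\rfloor+1$. Choose integers $0\le\varepsilon_i\le\sqrt n\,\varphi^{-2(i-1)}$ and set $b_{v_i}=\Delta(v_i)+\varepsilon_i$. There are at least $Q$ choices, and they give distinct tails. Each has $\Lambda(A)=O(\sqrt n\log n)$, by (\ref{eq:fib}) and (\ref{eq:Lambda}). Put
\[
M=n-2-\Lambda(A)-\sum_{i=1}^kb_{v_i}=n-O(\sqrt n\log n).
\]
For any partition $\mu_1\ge\mu_2\ge\cdots$ of $M$, give the root the budget $\mu_1+\Lambda(A)+1$, and create satellites with budgets $\mu_2,\mu_3,\dots$. The budgets sum to $n-1$, conditions (a) and (b) hold, and $\alpha\ge(k+2)n$. So Theorem~\ref{thm:suff} yields a strong equilibrium. As $\sqrt M=\sqrt n-O(\log n)$, formula (\ref{eq:hr}) gives $\exp(\pi\sqrt{2n/3}-O(\log n))$ partitions for each tail.

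The tail is the only branch at $r$ of depth greater than two. So the tail and the partition can be recovered from the unlabeled tree, once we know the root and the number of satellites of budget $1$. Each isomorphism class therefore arises at most $n^2$ times, and the matching lower bound follows.

For $\alpha\ge3n$, use the same construction without a tail. It gives $N(n,\alpha)\ge P(n-2)/n^2$.
\end{proof}

\begin{corollary}
For $\alpha\ge\lambda n$, all but a fraction $n^{-\Omega(\log n)}$ of the isomorphism classes counted by $N(n,\alpha)$ have diameter $\Theta(\log n)$.
\end{corollary}
\begin{proof}
If the diameter is at most $D$, the core has at most $2D+1$ vertices. Listing all their budgets in item 1 above bounds the number of such trees by $n^{2D+O(1)}\exp(\pi\sqrt{2n/3})$. Take $D=\ln n/(64\ln\varphi)$ and compare with Theorem~\ref{thm:count}. The upper bound on the diameter is Theorem~\ref{thm:diam}.
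\end{proof}

Finally, we check that the subexponential count is due to coalitions. The construction is a variation on the binary trees of \cite{ehsani}.

\begin{proposition}
For $\alpha\ge n^2$, Nash equilibria form $2^{\Omega(n)}$ non-isomorphic trees.
\end{proposition}
\begin{proof}
Let $k$ be the largest power of $3$ with $5k\le n$. Take the complete ternary tree with $k$ bottom vertices, and attach one, two or three leaves to each of them. Attach all remaining players to the root as leaves. Let every edge be bought by its upper endpoint.

By induction from the bottom, the subtrees rooted at any one level of the ternary tree differ in size by a factor of at most $2$. Hence every non-root vertex $v$ is a centroid of $T_v$, and so minimizes the sum of distances to $T_v$. No player gains by buying more edges, since $\alpha\ge n^2$. To keep the graph connected, she must then buy exactly one edge into the subtree of each child, and the child is a best endpoint. So the profile is a Nash equilibrium.

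The ternary tree has $6^{(k-1)/2}$ automorphisms as a rooted tree. We thus obtain at least $(3/\sqrt6)^k/n$ non-isomorphic trees, where $k>n/15$.
\end{proof}

\section{Discussion}\label{sec:disc}
We have described the shape of strong equilibrium trees at every price, and found their largest diameter and their number when $\alpha\ge\lambda n$. Several questions remain.
\begin{itemize}
\item Our necessary and sufficient conditions agree in the setting of Corollary~\ref{cor:iff}, but not for all trees. Can strong equilibrium trees be recognized in polynomial time? The logarithmic size of the core may help.
\item Lemma~\ref{lem:tips} uses at most six players, whereas a lift may involve logarithmically many. What is the smallest coalition size for which the number of stable trees is subexponential?
\item Our results say nothing about strong equilibria with cycles, which can occur only for $\alpha\le2n$. Does the upper bound of Theorem~\ref{thm:count} still hold for $\alpha\ge2$ when they are included?
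\end{itemize}

\end{document}
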